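# Instance-Optimal Distributionally Robust Reinforcement Learning with Online Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a robust Markov decision process (RMDP) online observes only the training environment, but it is judged on perturbations that may lead to states it rarely sees. Known guarantees assume fail states or a bounded visitation ratio, or describe the worst case of a class. We determine the difficulty of each individual tabular RMDP up to polynomial factors.

We give one polynomial-time algorithm that is instance-optimal for every $f$-divergence constraint or regularizer, with no assumption on the environment. On every RMDP, its regret and sample complexity are within a factor $\widetilde O(S^3AH^5)$ of what any learner can certify, even a learner designed for that RMDP.

For Lipschitz robust Bellman operators, including those of total variation, $\chi^2$ and Wasserstein balls, we also obtain two explicit characterizations that involve no certificates. The first is a necessary and sufficient condition for polynomial learnability. The second is a formula for the minimax regret of every nominal kernel. It shows that the only rates in the number of episodes are $\sqrt K$, $K^{2/3}$ and $K$.

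## 1 Introduction

Off-dynamics reinforcement learning (RL) trains a policy in one environment and deploys it in another. RMDPs (Iyengar, 2005; Nilim & El Ghaoui, 2005) model the mismatch by an adversary who perturbs each transition. In a constrained RMDP (CRMDP), the perturbation stays in an uncertainty set. In a regularized RMDP (RRMDP), the adversary pays a penalty for it.

Online learning is hard in both models because the adversary can steer the agent to states about which it has little data. He, Liu, Wang & Xu (2025) call this the *information deficit*. With total variation (TV) balls it can force linear regret (Lu et al., 2024). One remedy is to assume a fail state (Liu & Xu, 2024; Lu et al., 2024). He et al. ask which conditions permit efficient online learning in general. They introduce the supremal visitation ratio $C_{vr}$ and prove regret of order $\sqrt{C_{vr}K}$ for an optimistic algorithm, ORBIT. They also give examples on which this order is tight.

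These conditions are sufficient but far from necessary. The ratio $C_{vr}$ compares a policy's worst-case visits with the nominal visits of the *same* policy, although a different policy could collect the missing data. It is infinite in a two-state example where each state can be reached in one step (Section 6). There ORBIT has nearly linear regret, while $\widetilde O(K^{2/3})$ is achievable. This leads to the question:

> *How hard is it to learn a given RMDP online, and can one algorithm be optimal on all of them?*

We make three contributions.

- **Instance optimality.** We define the *price of information* $\Gamma_M(K)$ of an RMDP $M$. Our algorithm, PRIME, has regret $\widetilde O(S^2AH^3)\,\Gamma_M(K)$. For every $f$-divergence and every $M$, any learner that certifies its policies has total certificate width $\Omega(\Gamma_M(K)/(SH^2))$ on $M$. A similar local lower bound holds for the regret of all learners once actions are duplicated. PRIME also has instance-optimal sample complexity.
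- **A necessary and sufficient condition.** Polynomial learning, stable under changes to states that are rarely reachable, is possible exactly when those states have little effect on the optimal robust value.
- **The regret of every kernel.** For CRMDPs we compute the minimax regret of each nominal kernel at every $K$. PRIME attains it up to polynomial factors without knowing the kernel.

The last two results assume a Lipschitz Bellman backup. The first needs no regularity and covers Kullback–Leibler (KL) balls without a lower bound on transition probabilities.

The main obstacle is in the lower bound. The certificate of an exploring policy must guard against estimation errors that depend on the policy and its history. A lower bound needs one fixed alternative environment. We use the data-processing inequality to show that one environment suffices, after making each policy slightly more cautious (Lemma B.1).

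**Notations.** There are $S$ states, $A\ge2$ actions, $H\ge2$ steps per episode and $K$ episodes. We write $z=(h,s,a)$ for a state-action pair at step $h$. The notation $\widetilde O$ hides logarithms of $S,A,H,K$ and $1/\delta$. The *affinity* of two distributions $x,y$ is $\sum_i\sqrt{x_iy_i}$.

## 2 Related Work

**Online RMDPs.** He et al. (2025) and Lu et al. (2024) are the closest works. Ghosh et al. (2025a) report worst-case bounds for $\chi^2$ and KL balls without a visitation ratio. Ghosh et al. (2025b) treat function approximation when perturbations preserve supports. Latham & Moharrami (2027) treat average rewards under conditions on the nominal probabilities. These papers do not give lower bounds for each instance or necessary conditions for learning.

**Certificates and instance optimality.** Policy certificates are due to Dann et al. (2019). Comparison with every correct algorithm on every input follows Fagin et al. (2003). Ratios of regret to information appear in Graves & Lai (1997) and in information-directed sampling (Russo & Van Roy, 2014; Kirschner et al., 2020). Related trade-offs define the decision-estimation coefficient (Foster et al., 2021), its version for hidden rewards (Foster et al., 2023), and the instance-optimal theory of Wagenmaker & Foster (2023). Our selection rule belongs to this family. Our three rates parallel those of partial monitoring (Bartók et al., 2014).

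**Techniques.** We borrow maximal reachability from Jin et al. (2020), inverse-count bonuses from Ménard et al. (2021), and the $(1+1/H)$ recursion from Azar et al. (2017). The planner combines sorted extreme kernels (Givan et al., 2000) with dynamic programming over a rounded demand (McMahan, 2024).

## 3 Preliminaries

**Constrained and Regularized Robust MDPs.** An environment $M=(P,r)$ assigns to each $z$ an unknown next-state distribution $p_z$ and an unknown mean reward $r_z\in[0,1]$. The initial state is fixed. Rewards are Bernoulli and independent of the next state.

The adversary is described by a known penalty $c(q,p)\in[0,\infty]$ that is jointly convex and lower semicontinuous, with $c(p,p)=0$. The robust backup is
$$\sigma(p,v)=\min_q\{q\cdot v+c(q,p)\},$$
where $q$ ranges over distributions on states.

A CRMDP has $c\in\{0,\infty\}$, for example $c=0$ exactly when $D_f(q\|p)\le\rho$. An RRMDP has $c=\beta D_f(q\|p)$. We call $c$ a *divergence penalty* if
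$$c(qG,pG)\le c(q,p)\quad\text{for every stochastic matrix }G.$$
By data processing, both constructions give divergence penalties for every $f$.

In $v$, the backup is monotone and concave, and it commutes with adding constants. In $p$, it is convex and lower semicontinuous on a simplex, hence continuous (Rockafellar, 1970, Theorem 10.2).

**Policies.** Policies may use randomness and memory. A policy $\pi$ at $(h,s)$ is a finitely supported distribution over *plans* $(a,(\pi_j)_j)$. Here $a$ is the action, and $\pi_j$ is the policy to follow if the next state is $j$. The robust value is
$$V_M(\pi)=\mathbb E\big[r_z+\sigma\big(p_z,(V_M(\pi_j))_j\big)\big],\tag{1}$$
with value zero at step $H+1$. It is linear under mixing of policies.

For Markov policies, (1) is the usual robust value, and a deterministic Markov policy attains the optimum $V_M^*$. For other policies, (1) lets the adversary see the history, so our upper bounds also hold against Markov adversaries. Policies start at the initial state unless stated otherwise. We write $d_h^\pi(s)$ and $d^\pi(z)$ for nominal visitation probabilities.

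**Learning Goal.** In episode $k$, the learner runs a policy $\pi_k$ in the nominal environment. Its regret is $\sum_k\mathrm{gap}_M(\pi_k)$, where $\mathrm{gap}_M(\pi)=V_M^*-V_M(\pi)$.

A *certificate* for $\pi$ is an interval $[\ell,u]$. It is valid if it contains both $V_M(\pi)$ and $V_M^*$. A certifying learner announces one before each episode or, when only the final policy matters, once at the end. The learner is *$\delta$-sound* if, in every environment, all its certificates are valid with probability at least $1-\delta$. The total width $\sum_k(u_k-\ell_k)$ of valid certificates bounds the regret.

## 4 Price-of-Information Minimizing Exploration (PRIME)

### 4.1 Algorithm Interpretation

Fix radii $b(z)\in[0,1]$. The *box* around $M$ at $z$ consists of all $(r',p')$ such that each of the $S+2$ numbers $r',1-r',p'(j)$ has its square root within $b(z)$ of the corresponding square root in $M$. A radius of one imposes no restriction.

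Let $\mathcal T_z^+v$ and $\mathcal T_z^-v$ be the maximum and minimum of $r'+\sigma(p',v)$ over this box. Let $\overline V_b$ be the optimal value when $\mathcal T^+$ replaces the backup in (1). Let $\underline V_b(\pi)$ be the value of $\pi$ under $\mathcal T^-$. Define
$$w_b(\pi)=\overline V_b-\underline V_b(\pi),\qquad W_b=\min_\pi w_b(\pi),\qquad I_b(\pi)=\sum_z d^\pi(z)\,b(z)^2 .$$

By monotonicity, $[\underline V_b(\pi),\overline V_b]$ is valid throughout the box. Choosing the extreme parameters along the two optimal recursions gives environments $M^\pm$ in the box with
$$V^*_{M^+}=\overline V_b,\qquad V^*_{M^-}=\max_\pi\underline V_b(\pi).$$
Thus $W_b$ is the range of $V^*$ over the box. The quantity $I_b(\pi)$ measures how much one episode reveals at these radii.

> **Algorithm 1 (PRIME).** Input $K$ and $\delta$. Set $\iota=\ln(4(S+2)SAHK/\delta)$. In episode $k$:
>
> 1. Form the visit counts $n_k(z)$ and the empirical environment $\widehat M_k$, arbitrary at unvisited pairs. Set $b_k=\min\{1,\sqrt{\iota/n_k}\}$ and $g_k=\min\{1,2SHb_k^2\}$.
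> 2. Let $\widehat U_k$ and $\widehat L_k(\pi)$ be the upper and lower values of the box with radii $b_k$ around $\widehat M_k$. Let $\widehat J_k(\pi)=\mathbb E^\pi_{\widehat M_k}\big[1-\prod_h(1-g_k(z_h))\big]$.
> 3. *Regret mode:* use Lemma 4.1 to approximately minimize
> $$R_k(\pi)=\frac{\widehat U_k-\widehat L_k(\pi)}{1/K+\widehat J_k(\pi)}.$$
> Announce $[\widehat L_k(\pi_k),\widehat U_k]$ and run the resulting policy $\pi_k$.
> 4. *Exploration mode:* instead run a maximizer $\pi_k$ of $\widehat J_k$. After the last episode, take the $k$ with the smallest $\widehat J_k(\pi_k)$. Output a maximizer of $\widehat L_k$ with its certificate.

The term $1/K$ favors narrow certificates. The term $\widehat J_k$ lets the algorithm run a clearly suboptimal policy when the information is worth its cost.

### 4.2 Efficient Planning

For divergence penalties, evaluating $\mathcal T^\pm$ takes one sort and one robust backup (Lemma E.1). As usual, we treat a backup, with its minimizing $q$, as a primitive operation. For other penalties we treat $\mathcal T^\pm$ as primitive. Exploration mode needs only value iteration. Regret mode uses the following lemma.

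**Lemma 4.1.** In $\mathrm{poly}(S,A,H,K)$ operations one can find $\pi_k$ with $R_k(\pi_k)\le2\inf_\pi R_k(\pi)+1$.

## 5 Theoretical Results

Throughout, $\Lambda=2500\,S^2AH^3\iota^2$.

### 5.1 Learnability of a Given RMDP

**Definition 5.1 (Deficit).** Let $\mu_h(s)=\max_\pi d_h^\pi(s)$. Call $(h,s)$ *$\tau$-hidden* if $\mu_h(s)<\tau$. Let $\mathcal N_\tau(M)$ be the set of environments whose rewards and outgoing transitions agree with those of $M$ at all other states. The deficit $\mathfrak D_M(\tau)$ is the range of $V^*$ over $\mathcal N_\tau(M)$.

The deficit equals $W_b$ when $b$ is the indicator of the hidden states, so dynamic programming computes it.

**Assumption 5.2 (Lipschitz backup).** There is $L\ge2$ such that $|\sigma(p,v)-\sigma(p',v)|\le L\|\sqrt p-\sqrt{p'}\|_\infty$ for all $p,p'$ and all $v\in[0,H]^S$.

This assumption concerns only the penalty. It holds for Wasserstein balls and for five of the six settings of He et al., the exception being KL balls (Lemma E.2). Write $m(x)=\lceil\log_2(2H^2/x)\rceil$.

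**Theorem 5.3.** Fix any $M$ and $\tau>0$, and let $\mathfrak D=\mathfrak D_M(\tau)$.

(a) Under Assumption 5.2, with probability at least $1-\delta$, exploration mode returns a valid certificate of width at most
$$\mathfrak D+4LH\sqrt{\Lambda/(\tau K)}.$$

(b) Suppose $\mathfrak D>0$ and $K\le1/(2SH\tau)$. For every learner, certifying or not, there is an environment in $\mathcal N_\tau(M)$ on which its output has expected gap at least $\mathfrak D/(4H\,m(\mathfrak D))$.

Call a family of RMDPs *stably learnable* if there are a learner and a polynomial $N=N(S,A,H,1/\epsilon)$ with the following property. For each member $M$ and each $\epsilon\in(0,1)$, $N$ episodes give expected gap at most $\epsilon$ throughout $\mathcal N_{1/(2SHN)}(M)$. In words, the guarantee may not rest on a promise about states that the learner will probably never see.

**Corollary 5.4.** A family satisfying Assumption 5.2 with $L\le\mathrm{poly}(S,A,H)$ is stably learnable if and only if some polynomial $N'(S,A,H,1/\epsilon)$ gives $\mathfrak D_M(1/N')\le\epsilon$ for all members $M$ and all $\epsilon\in(0,1)$.

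**Remark 5.5.** The earlier assumptions are ways of bounding the deficit. Run an optimal policy of $M^+$ against its worst-case kernel in $M^-$. The two environments agree until a hidden state is reached, so $\mathfrak D_M(\tau)$ is at most $H$ times the probability of reaching one. Nominally this probability is at most $SH\tau$. A visitation ratio of at most $C_{vr}$ throughout $\mathcal N_\tau(M)$ therefore gives $\mathfrak D_M(\tau)\le C_{vr}SH^3\tau$. For TV balls, an absorbing fail state that is not hidden after step one gives $\mathfrak D_M(\tau)\le SH^2\tau$, because the adversary can send all displaced mass there.

### 5.2 Regret Bound for Every Robust MDP

This subsection contains the main result. It does not use Assumption 5.2.

**Definition 5.6 (Price of information).**
$$\Gamma_M(K)=\sup_b\ \inf_\pi\ \frac{w_b(\pi)}{1/K+I_b(\pi)} .$$
Taking $b\equiv1$ shows that $\Gamma_M(K)\ge1/2$.

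**Theorem 5.7 (Regret upper bound).** For every penalty, every $M$ and every $K$, with probability at least $1-\delta$, all certificates of regret mode are valid and
$$\mathrm{Regret}(K)\le\sum_{k=1}^K(u_k-\ell_k)\le\Lambda\,\Gamma_M(K).$$

The *record* up to episode $T$ consists of everything the learner has observed and announced before running $\pi_T$. Let $M^{(2)}$ denote $M$ with every action duplicated.

**Theorem 5.8 (Regret lower bound).** Fix any divergence penalty, any $M$ and any $K$.

(a) For every $\frac1{10}$-sound learner, with probability at least $3/5$ on $M$ itself,
$$\sum_{k=1}^K(u_k-\ell_k)\ge\frac{\Gamma_M(K)}{32000\,SH^2}.$$

(b) We have $\Gamma_{M^{(2)}}(K)=\Gamma_M(K)$. For every learner, certifying or not, there are an environment $M'$ and a stopping time $T\le K$ with two properties. The laws of the record up to $T$ under $M^{(2)}$ and $M'$ are within TV distance $1/10$. With probability at least $1/5$ under $M'$,
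$$\sum_{k=1}^T\mathrm{gap}_{M'}(\pi_k)\ge\frac{\Gamma_M(K)}{96000\,SH^3\lceil\log_2(16H^2K)\rceil}.$$

**Corollary 5.9 (Instance optimality).** Fix any divergence penalty, any $M$ and any $\frac1{10}$-sound learner $\xi$.

(a) With $\delta=1/(10HK)$, the expected regret and expected total width of PRIME on $M$ are at most $\widetilde O(S^3AH^5)$ times the expected total width of $\xi$ on $M$.

(b) Suppose that on $M$, with probability at least $1/2$, $\xi$ outputs a certificate of width at most $\epsilon$ within $N\ge1$ episodes. Then exploration mode outputs a valid certificate of width at most $\epsilon$ after $\widetilde O(S^3AH^5N)$ episodes, with probability at least $1-\delta$.

**Remark 5.10.** The factor does not depend on $f$, $\rho$, $\beta$ or $M$. Some restriction on $\xi$ is necessary, since a learner that always plays an optimal policy of $M$ has no regret on $M$. A learner without certificates can also beat $\Gamma_M$ by using action gaps or an unverifiable promise. Theorem 5.8(b) shows that, once ties are present, it pays this price on an environment that it has not yet distinguished from the given one.

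### 5.3 Regret Bound for Every Nominal Kernel

Consider a CRMDP with nominal kernel $P$. Let $\mathfrak R_P(K)$ be the minimax expected regret over all reward functions, for learners that *know* $P$.

Fix a deterministic Markov policy $\pi$, a step $h$ and a state $s$. Let $\bar q$ be the largest probability with which an adversary can bring $\pi$ to $(h,s)$. For another policy $\nu$, let $d(\nu)=d_h^\nu(s)$. Let $e(\nu)$ be the largest probability, over adversaries, that $\nu$ deviates from $\pi$ before step $h$. Define
$$\Psi_P(K)=\max_{\pi,h,s}\ \min\left\{\bar qK,\ \inf_{\nu:\,d(\nu)>0}\left[\bar q\sqrt{\frac K{d(\nu)}}+\left(\frac{\bar q^2K^2e(\nu)}{d(\nu)}\right)^{1/3}\right]\right\}.\tag{2}$$
The three terms are the cost of ignoring the state, the cost of estimation error, and the cost of deviating in order to visit it.

**Theorem 5.11 (Minimax regret of a kernel).** Under Assumption 5.2, for every $P$ and $K$,
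$$\frac{\Psi_P(K)}{40000}\le\mathfrak R_P(K)\le\widetilde O(LS^3AH^4)\,\Psi_P(K).$$
PRIME attains the upper bound without knowing $P$.

**Corollary 5.12 (Three rates).** Under Assumption 5.2, fix $P$ and let $K\to\infty$.

1. If $d_h^\pi(s)>0$ for every triple $(\pi,h,s)$ with $\bar q>0$, then $\mathfrak R_P(K)=\widetilde\Theta(\sqrt K)$.
2. If case 1 fails but $\mu_h(s)>0$ for every such triple, then $\mathfrak R_P(K)=\widetilde\Theta(K^{2/3})$.
3. Otherwise $\mathfrak R_P(K)=\Theta(K)$.

**Remark 5.13.** Case 1 says that the visitation ratio is finite against every adversary. This condition therefore marks the boundary of $\sqrt K$ regret, while learnability extends further. For a TV ball of radius $\rho\in(0,1]$, we have $\bar q\ge\rho$ whenever $h\ge2$. The rate is then $\sqrt K$ if every policy reaches every such $(h,s)$, linear if some such state is unreachable, and $K^{2/3}$ otherwise.

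## 6 An Example Where Optimism Fails

Take two states $x,y$, two actions, $H=2$, and a TV ball of radius $1/2$. At step 1, action 1 pays one and leads to $x$, while action 2 pays zero and leads to $y$. At step 2, state $x$ pays one, and state $y$ has two Bernoulli arms. The optimal policy never visits $y$ nominally, so $C_{vr}=\infty$. Both states are reachable, so PRIME has regret $\widetilde O(K^{2/3})$.

ORBIT's optimistic value at step 2 is always one at $x$ and lies in $[0,1]$ at $y$. Its estimate for action 1 is therefore at least $3/2$. After $n\ge1$ tries, its estimate for action 2 is at most $1+O(\sqrt{\log(K/\delta)/n})+1/K$. For $K\ge4$, it thus visits $y$ at most $n_0=O(\log(K/\delta))$ times.

Give the arms means $1/2$ and $1/2-\epsilon$, in either order, with $\epsilon=(800n_0)^{-1/2}$. The run is determined by $n_0$ draws from each arm. The two laws of these draws have affinity at least $1-4n_0\epsilon^2=1-1/200$, hence TV distance at most $1/10$. Every policy has gaps summing to at least $\epsilon/2$ over the two orders. On one of them, ORBIT therefore has expected regret $\Omega(K/\sqrt{\log(K/\delta)})$.

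## 7 Conclusion

The price of information determines, up to polynomial factors, the cost of certified online learning in every tabular $f$-divergence RMDP, and one efficient algorithm attains it. For Lipschitz backups, the deficit characterizes learnability, and formula (2) gives the regret of each kernel in the constrained model.

The polynomial factors are not optimized, and specialized algorithms have better dependence on $S$, $A$ and $H$ under their own assumptions. The best possible factor remains open, as does the extension to function approximation.

## A Proofs of Results in Upper Bounds

### A.1 Proof of Lemma 4.1

Drop the index $k$ and set $\eta=1/(2HK)$. Both $\widehat L$ and $\widehat J$ are linear under mixing. For a plan they satisfy
$$\widehat L=\widehat{\mathcal T}^-_z\big((\widehat L(\pi_j))_j\big),\qquad \widehat J=g(z)+(1-g(z))\sum_j\widehat p_z(j)\widehat J(\pi_j).\tag{3}$$

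Working backward, we build a menu of plans at each $(h,s)$. For each action and each level $x\in\{0,\eta,\dots,1\}$, choose every $\pi_j$ as a mixture of the menu at $(h+1,j)$. Choose these mixtures to maximize $\widehat L$ within $\eta$, subject to $\widehat J\ge x$. If this is feasible, add the plan to the menu.

Each menu has at most $A(2HK+1)$ entries. Each program maximizes a concave Lipschitz function over a product of simplices with one linear constraint. The adversary's minimizer supplies a supergradient, so projected supergradient ascent solves it in polynomial time.

We claim that every policy at $(h,s)$ is matched by a menu mixture with loss at most $(H-h+1)\eta$ in each of $\widehat L$ and $\widehat J$. By linearity, it suffices to consider a plan. Replace its continuations by their matching mixtures. By (3), this loses at most $(H-h)\eta$ in both quantities. Round the resulting $\widehat J$ down to a level. The menu entry for that action and level loses at most another $\eta$ in each, which proves the claim.

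Let $\pi_k$ be the entry at the initial state with the smallest ratio. No mixture of entries has a smaller ratio. Hence, for every $\pi$,
$$R(\pi_k)\le\frac{\widehat U-\widehat L(\pi)+1/(2K)}{1/(2K)+\widehat J(\pi)}\le2R(\pi)+1.\qquad\blacksquare$$

### A.2 The Good Event

**Lemma A.1.** Let $\bar b_k=\min\{1,2b_k\}$. In either mode, with probability at least $1-\delta$, the following hold for all $k$ and $\pi$.

1. The certificate $[\widehat L_k(\pi),\widehat U_k]$ is valid and has width at most $w_{\bar b_k}(\pi)$.
2. $I_{\bar b_k}(\pi)\le24H\widehat J_k(\pi)$.
3. $1+\sum_{i=1}^K\widehat J_i(\pi_i)\le\Lambda/(50H)$.

*Proof.* Let $\hat x$ be the mean of $n$ Bernoulli($x$) samples. The Chernoff bound and $\mathrm{kl}(\hat x,x)\ge(\sqrt{\hat x}-\sqrt x)^2$ give
$$\Pr\big(|\sqrt{\hat x}-\sqrt x|>\sqrt{\iota/n}\big)\le2e^{-\iota}.$$
Take a union bound over pairs, their $S+2$ coordinates, and $n\le K$. With probability at least $1-\delta/2$, $M$ lies in every empirical box. Each empirical box then lies in the box with radii $\bar b_k$ around $M$. This proves part 1.

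Define $J_k$ like $\widehat J_k$, but under the true kernel. On the event above,
$$p_z(j)\le(1+1/H)\,\widehat p_z(j)+2Hb_k(z)^2.$$
If $g_k(z)=1$, then $J_k=\widehat J_k=1$ for any plan starting with $z$. Otherwise $g_k(z)=2SHb_k(z)^2$. Since $J_k\le1$, such a plan satisfies
$$J_k\le2g_k(z)+(1-g_k(z))(1+1/H)\sum_j\widehat p_z(j)J_k(\pi_j).$$
Induction with (3) gives $J_k\le2(1+1/H)^{H-h}\widehat J_k\le6\widehat J_k$ at step $h$. By symmetry, $\widehat J_k\le6J_k$. On every trajectory,
$$\sum_h\bar b_k(z_h)^2\le4H\max_hg_k(z_h)\le4H\Big(1-\prod_h(1-g_k(z_h))\Big).$$
Taking expectations proves part 2.

Let $X_k\in[0,1]$ be the realized value of $1-\prod_h(1-g_k(z_h))$ in episode $k$. Summing $g_k$ over the successive visits to each pair gives
$$\sum_kX_k\le SAH\big(1+2SH\iota(1+\ln K)\big)\le3S^2AH^2\iota^2.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(J_k(\pi_k)/2-X_k)$ is a supermartingale. So, with probability at least $1-\delta/2$,
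$$\sum_kJ_k(\pi_k)\le2\sum_kX_k+2\ln(2/\delta)\le8S^2AH^2\iota^2.$$
Multiplying by six and adding one proves part 3. ∎

### A.3 Proof of Theorem 5.7

Parts 1 and 2 of Lemma A.1 give $\inf_\pi R_k(\pi)\le24H\,\Gamma_M(K)$. By Lemma 4.1 and $\Gamma_M(K)\ge1/2$,
$$u_k-\ell_k\le50H\,\Gamma_M(K)\big(1/K+\widehat J_k(\pi_k)\big).$$
Sum over $k$ and apply part 3. ∎

### A.4 Proof of Theorem 5.3(a)

Let $k$ be the episode selected by exploration mode, and put $b=\bar b_k$. Part 3 of Lemma A.1 gives $\max_\pi\widehat J_k(\pi)\le\Lambda/(50HK)$. Parts 1 and 2 then give
$$\text{output width}\le W_b,\qquad\sup_\pi I_b(\pi)\le\Lambda/K.\tag{4}$$
This step does not use Assumption 5.2.

Every pair at a state that is not hidden can be visited with probability at least $\tau$. It therefore has $b(z)\le\theta:=\sqrt{\Lambda/(\tau K)}$. Within a box, rewards change by at most $2b(z)$, so Assumption 5.2 gives
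$$|\mathcal T_z^\pm v-r_z-\sigma(p_z,v)|\le2Lb(z).\tag{5}$$
Raising the hidden radii to one can only increase $W_b$. Setting the other radii to zero then changes each of the two optimal values by at most $2LH\theta$. Hence $W_b\le\mathfrak D+4LH\theta$. ∎

## B Proofs of Results in Lower Bounds

For two environments, let $\mathrm{hel}(\pi)$ be one minus the affinity of their laws of an episode under $\pi$, including the policy's own draws. The next three lemmas are proved in Appendix D.

**Lemma B.1 (One pessimistic environment).** Fix a divergence penalty, $M$ and $b$. One can choose $M^-$ so that every policy $\pi$ has a companion $\tilde\pi$ with
$$\underline V_b(\tilde\pi)\ge V_{M^-}(\pi),\qquad\mathrm{hel}(\pi)\le80SH^2I_b(\tilde\pi).$$
The second inequality holds between $M$ and every environment in the box.

**Lemma B.2 (Stopped records).** Suppose a bounded stopping time $T$ of the record always satisfies $\sum_{k<T}\mathrm{hel}(\pi_k)\le1/200$. Then the two laws of the record up to $T$ are within TV distance $1/10$.

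**Lemma B.3 (From uncertain values to wrong actions).** Suppose $W_b>0$ and the actions are split into two parts. Assume that whenever $b(h,s,a)>0$, each part contains an action whose box at $(h,s)$ equals that of $a$. Then the box contains $M_1,M_2$ such that, for every $\pi$,
$$\mathrm{gap}_{M_1}(\pi)+\mathrm{gap}_{M_2}(\pi)\ge\frac{W_b}{H\,m(W_b)}.$$

### B.1 Proof of Theorem 5.8

**Part (a).** Choose $b$ whose infimum $\gamma$ in Definition 5.6 is at least $\Gamma_M(K)/2$. Put $\psi(\pi)=1/K+I_b(\tilde\pi)$. By Lemma B.1,
$$\overline V_b-V_{M^-}(\pi)\ge w_b(\tilde\pi)\ge\gamma\,\psi(\pi).\tag{6}$$
Let $T$ be the first episode with
$$\sum_{k\le T}\psi(\pi_k)\ge\frac1{16000\,SH^2}.\tag{7}$$
Since $\psi\ge1/K$, we have $T\le K$. By Lemmas B.1 and B.2, the law of the record up to $T$ under any environment in the box is within $1/10$ of its law under $M$.

Soundness in $M^+$ now implies that, with probability at least $4/5$ under $M$, $u_k\ge\overline V_b$ for all $k\le T$. Soundness in $M^-$ gives $\ell_k\le V_{M^-}(\pi_k)$ for all $k\le T$ with the same probability. Both hold with probability at least $3/5$, and then (6) and (7) prove the bound.

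**Part (b).** Copying radii from $M$ to both duplicates preserves the infimum in Definition 5.6. Hence $\Gamma_{M^{(2)}}\ge\Gamma_M$. Conversely, given radii on $M^{(2)}$, restrict the policy to the duplicate with the larger radius. This leaves $\overline V_b$ unchanged and gives the reverse inequality.

Now work in $M^{(2)}$ with the copied radii. Inequalities (6) and (7) hold there, and (6) reads
$$W_b+\mathrm{gap}_{M^-}(\pi)\ge\gamma\,\psi(\pi).$$
Let $m_0=\lceil\log_2(16H^2K)\rceil$. If $W_b\le\gamma/(2K)$, then $\mathrm{gap}_{M^-}(\pi)\ge\gamma\psi(\pi)/2$. Otherwise $W_b>1/(8K)$, and Lemma B.3 applies with $m(W_b)\le m_0$.

In both cases the box contains three environments whose gaps sum to at least $\gamma\psi(\pi)/(Hm_0)$ for every $\pi$. By (7), on every run one of the three accumulates the claimed total gap by time $T$. So some fixed one, $M'$, does so with probability at least $1/3$ under $M^{(2)}$. Under $M'$, this event has probability at least $1/3-1/10>1/5$. ∎

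### B.2 Proof of Corollary 5.9

Part (a) follows from Theorems 5.7 and 5.8(a), because the failure event contributes at most $\delta HK\le\Gamma_M(K)$.

For part (b), take $K\ge16000\,SH^2\Lambda N$, and fix any $b$ with $\sup_\pi I_b(\pi)\le\Lambda/K$. Lemma B.1 gives $\mathrm{hel}(\pi)\le1/(200N)$ for all $\pi$. Lemma B.2 therefore applies to the first $N$ episodes of $\xi$ and its output.

Soundness in $M^+$ and $M^-$ shows that, under $M$, $\xi$ has probability at most $2/5$ of outputting by then an interval with $u<V^*_{M^+}$ or $\ell>V^*_{M^-}$. Since $2/5<1/2$, some interval of width at most $\epsilon$ contains both values. Thus $W_b\le\epsilon$, and (4) finishes the proof. ∎

### B.3 Proof of Theorem 5.3(b)

Apply Lemma B.3 with $b$ the indicator of the hidden states. Any split into nonempty parts works, since boxes of radius one coincide. We obtain $M_1,M_2\in\mathcal N_\tau(M)$.

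Couple the runs in $M$, $M_1$ and $M_2$ until a hidden state is visited. With probability at least $1-KSH\tau\ge1/2$ this never happens, and the outputs agree. The two expected gaps therefore sum to at least $\mathfrak D/(2H\,m(\mathfrak D))$. ∎

### B.4 Proof of Corollary 5.4

Suppose the family is stably learnable. Run the learner at accuracy $\epsilon/(4H\,m(\epsilon))$, using $N$ episodes. Since $x/m(x)$ is increasing, Theorem 5.3(b) gives $\mathfrak D_M(1/(2SHN))\le\epsilon$. The deficit is nondecreasing in $\tau$, so any polynomial $N'\ge2SHN$ works.

Conversely, suppose $\mathfrak D_M(\tau_0)\le\epsilon/3$ with $1/\tau_0$ polynomial. Take $N\ge1/\tau_0$ and $M'\in\mathcal N_{1/(2SHN)}(M)$. By the coupling above, reach probabilities in $M$ and $M'$ differ by at most $1/(2N)\le\tau_0/2$. Hence $\mathcal N_{\tau_0/2}(M')\subseteq\mathcal N_{\tau_0}(M)$, and so $\mathfrak D_{M'}(\tau_0/2)\le\epsilon/3$. Apply Theorem 5.3(a) with $\delta=\epsilon/(3H)$ and a large enough polynomial $N$. ∎

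## C Proofs of Results for a Fixed Nominal Kernel

**Lemma C.1.** Fix $(\pi,h,s)$, and let $y$ be the corresponding minimum in (2). Define
$$\varphi(\theta)=\inf_\nu\frac{\bar q\theta+e(\nu)}{1/K+\theta^2d(\nu)}.$$
Then $\varphi(\theta)\le y$ for all $\theta\in[0,1]$, and $\varphi(\theta)\ge y/8$ for some $\theta\in[0,1]$.

*Proof.* Taking $\nu=\pi$ gives $\varphi(\theta)\le\bar q\theta K\le\bar qK$. This settles the case $\bar q=0$, and the upper bound at $\theta=0$. For $\theta>0$ and any $\nu$ with $d=d(\nu)>0$ and $e=e(\nu)$,
$$\varphi(\theta)\le\min\Big\{\bar q\theta K,\ \frac{\bar q}{\theta d}+\frac e{\theta^2d}\Big\}\le\bar q\sqrt{K/d}+(\bar q^2K^2e/d)^{1/3}.$$
Here we used $\min\{x_0,x_1+x_2\}\le\sqrt{x_0x_1}+x_0^{2/3}x_2^{1/3}$.

For the lower bound, take $\theta=y/(\bar qK)$. If $\theta^2d\le4/K$, the ratio of $\nu$ is at least $y/5$. Otherwise $\bar q\sqrt{K/d}<y/2$. The definition of $y$ then forces $(\bar q^2K^2e/d)^{1/3}\ge y/2$, which means $e/(\theta^2d)\ge y/8$. The ratio is at least $\min\{\bar q\theta K,\ e/(\theta^2d)\}\ge y/8$. ∎

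### C.1 Proof of Theorem 5.11

**Upper bound.** Fix rewards and radii $b$. Let $\pi$ be greedy for the recursion that defines $\overline V_b$. In a CRMDP,
$$\sigma(p,v)-\sigma(p,v')\le\max_{q:\,c(q,p)=0}q\cdot(v-v').$$
Unroll $\overline V_b-\underline V_b(\nu)$ using this inequality. By (5), each step at which $\nu$ agrees with $\pi$ adds at most $4Lb(z)$. At the first deviation, bound the remaining difference by $H$.

The probability of reaching $(t,x)$ without deviating is at most $\bar q_t(x)$, the value of $\bar q$ for $(\pi,t,x)$. Therefore
$$w_b(\nu)\le4L\sum_{t,x}\bar q_t(x)\,b(t,x,\pi_t(x))+H\max_{\text{adversaries}}\Pr(\nu\text{ deviates}).$$

Let $(h,s)$ give the largest summand, and put $\theta=b(h,s,\pi_h(s))$. Given $\nu$, let $\nu'$ follow $\nu$ before step $h$ and $\pi$ from then on. Then
$$w_b(\nu')\le4LSH\big(\bar q\theta+e(\nu)\big),\qquad I_b(\nu')\ge\theta^2d(\nu).$$
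Lemma C.1 gives $\Gamma_M(K)\le4LSH\,\Psi_P(K)$. Apply Theorem 5.7 with $\delta=1/(10HK)$.

**Lower bound.** Take a maximizing triple in (2), and $\theta$ with $\varphi(\theta)\ge\Psi_P(K)/8$. For $i=1,2$, define $M_i$ with kernel $P$ and the following mean rewards.

- Before step $h$, the action of $\pi$ pays one and all other actions pay zero.
- At step $h$, the actions other than $i$ at state $s$ pay $1/2-\theta/4$. All other pairs pay $1/2$.
- Later steps pay zero.

The optimal value is $h-1/2$. The gap of $\nu$ is its largest expected shortfall from this value over adversaries. Using the same adversary in both environments gives
$$\mathrm{gap}_{M_1}(\nu)+\mathrm{gap}_{M_2}(\nu)\ge\mathbb E\Big[2\cdot\mathbf 1\{\text{deviation before }h\}+\tfrac\theta4\mathbf 1\{s_h=s\}\Big].$$

One adversary makes the right side at least $2e(\nu)$. Against a Markov adversary attaining $\bar q$, couple $\nu$ with $\pi$. With probability at least $\bar q$, $\nu$ either deviates or reaches $(h,s)$, so the right side is at least $\bar q\theta/4$. Hence the gaps sum to at least
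$$\frac{\bar q\theta+e(\nu)}5\ge\frac{\Psi_P(K)}{40}\Big(\frac1K+\theta^2d(\nu)\Big).$$

The two environments differ only in the rewards at $(h,s)$, where the Bernoulli laws have affinity at least $1-\theta^2/8$. So $\mathrm{hel}(\nu)\le\theta^2d(\nu)$. Let $T\le K$ be the first episode with $\sum_{k\le T}(1/K+\theta^2d(\pi_k))\ge1/200$. Up to $T$, the two total gaps sum to at least $\Psi_P(K)/8000$.

Let $E$ be the event that the total gap in $M_1$ up to $T$ is at least $\Psi_P(K)/16000$. Lemma B.2 gives $\Pr_{M_1}(E)+\Pr_{M_2}(E^c)\ge9/10$. One of the two expected regrets is therefore at least $\Psi_P(K)/40000$. ∎

### C.2 Proof of Corollary 5.12

The initial state always contributes $\sqrt K$ to (2). In case 1, taking $\nu=\pi$ gives $\Psi_P(K)=O(\sqrt K)$.

In case 2, taking $d(\nu)=\mu_h(s)$ and using $e(\nu)\le1$ gives $\Psi_P(K)=O(K^{2/3})$. Some triple has $\bar q>0=d_h^\pi(s)$. Reaching that state nominally requires a deviation, so $e(\nu)\ge d(\nu)$ for all $\nu$. Thus $\Psi_P(K)\ge\min\{\bar qK,(\bar qK)^{2/3}\}$.

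In case 3, some triple with $\bar q>0$ has an empty infimum, so $\Psi_P(K)\ge\bar qK$. Regret never exceeds $HK$. ∎

## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma B.1

Let $\pi^-$ be greedy for the $\mathcal T^-$ recursion. At a pair $z$, let $v^*$ be the vector of optimal values of that recursion at the next step. Build $M^-$ from the smallest reward $r^-$ in the box and the kernel $p^-$ that Lemma E.1 assigns to $v^*$.

**The companion.** Write $p=p_z$. Call a successor $j$ *heavy* if $\sqrt{p_j}\ge4Hb(z)$, and *light* otherwise. Set $\alpha_j=1-1/H$ for heavy $j$ and $\alpha_j=0$ for light $j$. For heavy $j$ and any $p'$ in the box,
$$p_j^-\ge\Big(\frac{4H-1}{4H+1}\Big)^2p_j'\ge(1-1/H)\,p'_j .$$
So $p_j^-\ge\alpha_jp_j'$ for all $j$.

For a plan $\pi=(a,(\pi_j)_j)$, define $\tilde\pi$ recursively. It takes action $a$. On reaching $j$, it continues with $\tilde\pi_j$ with probability $\alpha_j$, and otherwise switches permanently to $\pi^-$. Extend the definition to mixtures by linearity. It suffices to prove both inequalities for plans, by backward induction.

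**Value.** Put $v_j=V_{M^-}(\pi_j)$, so $v\le v^*$. By induction, the lower value of the continuation of $\tilde\pi$ at $j$ is at least $\alpha_jv_j+(1-\alpha_j)v_j^*$. Lemma E.1 gives
$$\underline V_b(\tilde\pi)\ge r^-+\min_{p'}\sigma\big(p',\alpha v+(1-\alpha)v^*\big)\ge r^-+\sigma(p^-,v)=V_{M^-}(\pi).$$

**Information.** Fix an environment in the box, with kernel $p'$ at $z$. The reward laws have affinity at least $1-b(z)^2$. The next-state laws have affinity at least $1-Sb(z)^2/2$. Factoring the affinity of the episode gives
$$\mathrm{hel}(\pi)\le(1+S/2)\,b(z)^2+\sum_j\sqrt{p_jp_j'}\ \mathrm{hel}(\pi_j).$$
For light $j$, $\sqrt{p_jp_j'}\le20H^2b(z)^2$. For heavy $j$, $\sqrt{p_jp_j'}\le(1+\frac1{4H})p_j$. Therefore
$$\mathrm{hel}(\pi)\le22SH^2b(z)^2+\Big(1+\frac1{4H}\Big)\sum_{j\text{ heavy}}p_j\,\mathrm{hel}(\pi_j).$$
On the other hand,
$$I_b(\tilde\pi)\ge b(z)^2+\Big(1-\frac1H\Big)\sum_{j\text{ heavy}}p_j\,I_b(\tilde\pi_j).$$
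Let $\kappa=(1+\frac1{4H})/(1-\frac1H)$. Induction gives $\mathrm{hel}(\pi)\le22SH^2\kappa^{H-h}I_b(\tilde\pi)$ at step $h$. Finally, $22\kappa^{H-1}\le22e^{5/4}<80$. ∎

### D.2 Proof of Lemma B.2

Fix the learner's random seed, so that the stopped record is a finite tree. Consider a node from which every continuation has remaining sum of $\mathrm{hel}$ at most $x$. We claim that the two laws of the continuation have affinity at least $1-x$.

This is clear at a leaf. If the next policy has $\mathrm{hel}=y$, induction gives affinity at least $(1-y)(1-x+y)\ge1-x$. At the root, the TV distance is therefore at most $\sqrt{1-(1-1/200)^2}\le1/10$. Average over the seed. ∎

### D.3 Proof of Lemma B.3

Write $W=W_b$ and $m=m(W)$. Change $M^-$ into $M^+$ one step at a time. At some step $h$, the optimal value rises by at least $W/H$. Freeze all other steps as they are at that moment, and let $v^*$ be the optimal value vector at step $h+1$.

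For each pair $z$ at step $h$, the box is convex and compact, and $\sigma$ is continuous in $p$. The possible values of $r'+\sigma(p',v^*)$ therefore form an interval $[x_z,y_z]\subseteq[0,H]$. Say that $z$ is at *level* $t$ if this value is $x_z+t(y_z-x_z)$.

Let $F(t)$ be the optimal initial value when all pairs at step $h$ are at level $t$. Then $F$ is nondecreasing and $H$-Lipschitz, and $F(1)-F(0)\ge W/H$. Since $F(2^{-m})-F(0)\le W/(2H)$, some $t\in\{1,\frac12,\dots,2^{1-m}\}$ satisfies
$$F(t)-F(t/2)\ge\frac W{2Hm}.$$

In $M_i$, put the actions of part $i$ at level $t$ and the others at level zero. Every pair with a nontrivial interval has a copy in part $i$, so $V^*_{M_i}=F(t)$.

Each pair has average level $t/2$ over the two environments. Hence, for every policy at step $h$, the average of its two values is at most the optimal value at level $t/2$. Concavity and monotonicity of $\sigma$ carry this inequality back to the initial state. Thus $V_{M_1}(\pi)+V_{M_2}(\pi)\le2F(t/2)$, which proves the lemma. ∎

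## E Auxiliary Lemmas

**Lemma E.1 (Extreme kernels).** Fix a divergence penalty, a box at one pair, and a vector $v^*$. Order the states by increasing $v^*$. Form $p^-$ by starting from the coordinatewise lower bounds of the box and adding the remaining mass in this order, up to the upper bounds.

Suppose $p'$ is in the box, $v\le v^*$, and $\alpha\in[0,1]^S$ satisfies $\alpha p'\le p^-$, with products taken coordinatewise. Then
$$\sigma\big(p',\alpha v+(1-\alpha)v^*\big)\ge\sigma(p^-,v).$$
In particular, $p^-$ minimizes $\sigma(\cdot,v^*)$ over the box. The reverse order gives a maximizer.

*Proof.* By construction, $p^-$ gives every initial segment of the order the largest mass possible in the box. The nonnegative measures $(1-\alpha)p'$ and $p^--\alpha p'$ have equal total mass, and the second has at least as much on each initial segment. Their quantile coupling gives a stochastic matrix $G_0$ that maps the first to the second and never moves a state later in the order. Hence $G_0v\le G_0v^*\le v^*$.

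Let $G=\mathrm{diag}(\alpha)+\mathrm{diag}(1-\alpha)G_0$. Then $p'G=p^-$ and $Gv\le\alpha v+(1-\alpha)v^*$. For every $q$, data processing gives
$$q\cdot\big(\alpha v+(1-\alpha)v^*\big)+c(q,p')\ge(qG)\cdot v+c(qG,p^-)\ge\sigma(p^-,v).$$
Minimize over $q$.

The case $\alpha=0$, $v=v^*$ shows that $p^-$ is a minimizer. The kernel built in reverse order can be moved down onto any $p'$ in the box, so the same argument shows that it is a maximizer. ∎

**Lemma E.2 (Lipschitz constants).** Assumption 5.2 holds with the following constants.

| Penalty | $L$ |
|---|---|
| TV ball, TV regularizer, or Wasserstein ball | $O(H\sqrt S)$ |
| $\chi^2$ ball | $O((1+\sqrt\rho)H\sqrt S)$ |
| $\chi^2$ regularizer | $O((1+H/\beta)H\sqrt S)$ |
| KL regularizer | $O(\beta e^{H/\beta}\sqrt S)$ |

*Proof.* Cauchy–Schwarz gives $\|p-p'\|_1\le2\sqrt S\,\|\sqrt p-\sqrt{p'}\|_\infty$. We use the dual formulas in He et al. (2025, Section 4) and Kantorovich duality. Each writes $\sigma(p,v)$ as a supremum over a family that does not depend on $p$.

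In the first row, each member is a constant plus $\mathbb E_p\phi$, with $\|\phi\|_\infty\le H$. In the next two rows, the members are $\mathbb E_p\phi-\sqrt{\rho\,\mathrm{Var}_p\phi}$ and $\mathbb E_p\phi-\mathrm{Var}_p\phi/(4\beta)$, with the same bound on $\phi$. The variance is $3H^2$-Lipschitz in $\|p-p'\|_1$. Its square root equals $\min_{|t|\le H}\|\sqrt p\,(\phi-t)\|_2$, which is $2H\sqrt S$-Lipschitz in $\|\sqrt p-\sqrt{p'}\|_\infty$.

In the last row, $\sigma=-\beta\ln\mathbb E_pe^{-v/\beta}$, and the expectation is at least $e^{-H/\beta}$. Each bound follows. ∎
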